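# A NECESSARY AND SUFFICIENT DRIFT CONDITION FOR A POSITIVE LOWER EXTREMAL INDEX, WITH CONVERSES FOR MONOTONE AND METROPOLIS CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a real function of a stationary, φ-irreducible, aperiodic Markov chain, with no atoms near the right end-point of its distribution. We show that its lower extremal index, which is the extremal index whenever that exists, is positive if and only if a partial form of the geometric drift condition holds. Drift functions also determine the lower index up to a universal factor. For stochastically monotone real chains with an unbounded upper tail, the extremal index, if it exists, lies between $\gamma$ and $4\gamma$, where $\gamma$ is the best geometric drift rate in that tail. Both constants are sharp. We answer a question of Roberts, Rosenthal, Segers and Sousa: their extra condition on the drift function of a geometrically ergodic chain is necessary for such monotone chains when bounded sets are small, but is not necessary in general. Finally, we consider irreducible aperiodic random walk Metropolis chains on the line, with any target density and a bounded proposal density that is positive exactly on an interval. Such a chain is geometrically ergodic if and only if its acceptance probability is essentially bounded away from zero and both tails have positive lower extremal index.

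**Keywords.** Extremal Index; Drift Condition; Geometric Ergodicity; Stochastic Monotonicity; MCMC.

## 1 Introduction

A stationary process with extremal index $\theta$ needs about $1/\theta$ times as long as an independent sample to reach a high level. For an MCMC algorithm, the index therefore measures how well the tail of the target is explored. Since Markov chains are usually analysed through drift functions, one would like to read the index off a drift function.

Roberts, Rosenthal, Segers and Sousa (2006, Theorem 4.1) took the first step. They considered a geometrically ergodic real chain whose drift function $V$ is non-decreasing near the right end-point $x_+$ and satisfies

$$\limsup_{u\uparrow x_+}\mathrm E\left[\frac{V(X_0)}{V(u)}\,\middle|\,X_0>u\right]<\infty, \tag{1.1}$$

and proved that its extremal index, if there is one, is positive. They asked whether this condition on $V$ is necessary. They also asked how a zero index relates to the failure of geometric ergodicity, and linked the two for Metropolis chains whose target density has a convergent logarithmic derivative.

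Later work has stayed mostly on the sufficient side. Mikosch and Wintenberger (2014) and Kulik *et al.* (2019) treat regularly varying functions of a chain, using geometric drift functions tied to a power of the observation. The latter authors point out that geometric drift is not necessary for their results, and leave the non-geometric case for further research. Chains with index zero are studied by Asmussen (1998) and Doukhan *et al.* (2015). Rootzén (1988) expresses the index through the maximum over a regeneration cycle, but we know of no earlier drift condition that is both necessary and sufficient for positivity.

Our main result supplies such a condition, under the standing assumptions of section 2. It requires no geometric ergodicity, reversibility or regular variation, and $V$ need not be monotone. Outside a small set, $V$ must not increase on average. Geometric decrease is needed only on a positive fraction of the exceedances of each level, on which $V$ has a common order of magnitude. We work with the lower extremal index, which always exists.

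We then give two classes in which a positive index leads back to geometric ergodicity. For stochastically monotone real chains we compare the index with the drift rate, with sharp constants. For one-dimensional Metropolis chains we remove all shape and smoothness assumptions on the target, at the price of a necessary condition on the acceptance probability.

Section 2 fixes notation and lists the results that we quote. The general criterion is proved in section 3. Section 4 deals with monotone chains and with the necessity of (1.1), and section 5 with the random walk Metropolis algorithm.

## 2 Preliminaries

Throughout, $\{X_n\}$ is a stationary, φ-irreducible, aperiodic Markov chain on a countably generated space, with kernel $P$ and stationary law $\pi$. We observe $Y_n=g(X_n)$, where $g$ is real and measurable. For a real chain, $g$ is the identity unless stated otherwise. Let $F$ be the distribution function of $Y_0$, let $\bar F=1-F$, and let $x_+$ be the right end-point. We assume that $F$ has no atoms in $(x_0,x_+]$ for some $x_0<x_+$.

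**Extremes of stationary processes.** Put $M_n=\max(Y_1,\dots,Y_n)$ and $M_0=-\infty$. The process has *extremal index* $\theta$ if $\Pr[M_n\le u_n]\to e^{-\theta\tau}$ whenever $n\bar F(u_n)\to\tau\in(0,\infty)$ (Leadbetter, 1983). Define

$$\theta(\tau,u)=\frac{\Pr[M_n>u]}{n\bar F(u)},\qquad n=\lceil\tau/\bar F(u)\rceil .$$

Splitting according to the last exceedance gives

$$\Pr[M_n>u]=\sum_{i=0}^{n-1}\Pr[Y_0>u,\ M_i\le u]. \tag{2.1}$$

The terms decrease with $i$, so $\theta(\tau,u)$ is non-increasing in $\tau$. We may thus define the *lower* and *upper extremal indices*

$$\underline\theta=\lim_{\tau\downarrow0}\liminf_{u\uparrow x_+}\theta(\tau,u),\qquad \overline\theta=\lim_{\tau\downarrow0}\limsup_{u\uparrow x_+}\theta(\tau,u).$$

If $\theta$ exists, then $\theta(\tau,u)\to(1-e^{-\theta\tau})/\tau$, and so $\underline\theta=\overline\theta=\theta$. Equation (2.1) also shows that

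$$\underline\theta\le\liminf_{u\uparrow x_+}\Pr[Y_1\le u\mid Y_0>u]. \tag{2.2}$$

**Markov chains and geometric ergodicity.** We write $\Pr_x$ and $\mathrm E_x$ for the chain started at $x$. Let $\sigma_A$ be the first $n\ge0$, and $T_A$ the first $n\ge1$, with $X_n\in A$. A set $C$ is *small* if $P^m(x,\cdot)\ge\varepsilon\nu$ for all $x\in C$, for some $m\geq1$, $\varepsilon>0$ and probability measure $\nu$.

The chain is *geometrically ergodic* if and only if there are $V\ge1$, finite $\pi$-a.e., a small set $C$, and constants $\lambda<1$ and $b<\infty$ with

$$PV\le\lambda V+b\mathbf 1_C . \tag{2.3}$$

In that case, for some $R<\infty$ and $\rho<1$,

$$\sup_{|h|\le V}|P^nh(x)-\pi(h)|\le RV(x)\rho^n . \tag{2.4}$$

We use the following results from Meyn and Tweedie (1993).

(M1) Non-empty absorbing sets have full measure, and every set of full measure contains one. Subsets and finite unions of small sets are small, and the state space is an increasing union of small sets (Propositions 4.2.3 and 5.5.5, Theorem 5.5.7).

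(M2) If $\pi(C)>0$, then $\Pr[T_C<\infty]=1$, and $\pi(f)=\mathrm E[\sum_{n=0}^{T_C-1}f(X_n);X_0\in C]$ for $f\ge0$ (Theorem 10.4.9).

(M3) If $V,f,s\ge0$ satisfy $PV+f\le V+s$, then for every bounded stopping time $T$,
$$\mathrm E_xV(X_T)+\mathrm E_x\sum_{n<T}f(X_n)\le V(x)+\mathrm E_x\sum_{n<T}s(X_n).$$
If $V$ is finite a.e., then also $\pi(f)\le\pi(s)$ (Dynkin's formula and Theorem 14.3.7).

(M4) If $f\ge1$ and $\pi(f)<\infty$, there is a small set $C$ with $\pi(C)>0$ and $\sup_{x\in C}\mathrm E_x\sum_{n=0}^{T_C-1}f(X_n)<\infty$ (Theorem 14.0.1).

(M5) If $V$ satisfies (2.4), then (2.3) holds for a function within constant factors of $V$ (Theorem 16.0.1). If (2.3) holds, $V(x)<\infty$ and $\pi(B)>0$, then $\mathrm E_xr^{T_B}<\infty$ for some $r>1$ (Theorem 15.2.6).

For $h\in L^2(\pi)$, put

$$\mathcal E(h)=\pi\big(h(h-Ph)\big)=\tfrac12\mathrm E\big[(h(X_1)-h(X_0))^2\big].$$

The second expression shows that $\mathcal E^{1/2}$ is a seminorm, whether or not the chain is reversible.

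**Capacities.** Let $x_0\le w<x_+$, and let $C\subset\{g\le w\}$ have $\pi(C)>0$. For $w\le u<x_+$ put

$$A_u=\{g>u\},\qquad h_u(x)=\Pr\nolimits_x[\sigma_{A_u}<\sigma_C],\qquad e_u=\mathbf 1_{A_u}(1-Ph_u).$$

By the Markov property,

$$h_u-Ph_u=e_u-\mathbf 1_CPh_u . \tag{2.5}$$

Integrating against $\pi$ gives the following expressions for the *capacity*:

$$\kappa(u):=\pi(e_u)=\Pr[Y_0>u,\ T_C<T_{A_u}]=\Pr[X_0\in C,\ T_{A_u}<T_C]. \tag{2.6}$$

Since $h_u$ equals $1$ on $A_u$ and $0$ on $C$, (2.5) also gives $\mathcal E(h_u)=\kappa(u)$. These identities are standard; see Gaudillière and Landim (2014).

If $C$ is an atom and $\kappa(u)/\bar F(u)$ converges, then the extremal index exists and equals the limit (Rootzén, 1988; Doukhan *et al.*, 2015, Theorems 2.7 and 3.1). We use this fact only in examples. For general $C$, the following will do.

LEMMA 2.1. *The function $\kappa$ is positive, continuous and non-increasing, and $\kappa\le\bar F$. Moreover, $\underline\theta\le\liminf_{u\uparrow x_+}\kappa(u)/\bar F(u)$.*

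*Proof.* Monotonicity and $\kappa\le\bar F$ are clear from (2.6). By (M2), $\kappa(u)=0$ would force $\bar F(u)=0$, and $\kappa(u)-\kappa(u')\le F(u')-F(u)$ for $u<u'$. Considering the last visit to $C$ before an exceedance, we get

$$\Pr[M_n>u]\le\Pr[T_{A_u}<T_C]+n\kappa(u).$$

The first term on the right tends to zero as $u\uparrow x_+$. □

**Random walk Metropolis algorithm.** In this context $\pi$ also denotes a probability density on $\mathbb R$, and the state space is $\{\pi>0\}$. From $x$, the algorithm proposes $y=x+Z$, where $Z$ has a symmetric density $q$. It moves to $y$ with probability $\alpha(x,y)=\min\{1,\pi(y)/\pi(x)\}$, and otherwise stays at $x$. The chain is reversible, and its acceptance probability at $x$ is

$$a(x)=\int q(y-x)\alpha(x,y)\,dy .$$

## 3 Markov chains with positive extremal index

A positive index does not require every extreme excursion to be short. It is enough that a fixed share of the exceedances belongs to clusters of bounded size. This suggests asking for geometric drift only on a set $D$ that carries such a share.

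THEOREM 3.1. *We have $\underline\theta>0$ if and only if there exist a function $V\ge1$, finite $\pi$-a.e., a small set $C$, a measurable set $D$, constants $0<\lambda<1$ and $b,K<\infty$, and a positive function $v$ such that*

$$PV\le(\lambda\mathbf 1_D+\mathbf 1_{D^c})V+b\mathbf 1_C \tag{3.1}$$

*and*

$$\liminf_{u\uparrow x_+}\Pr\big[X_0\in D,\ v(u)\le V(X_0)\le Kv(u)\bigm|Y_0>u\big]>0. \tag{3.2}$$

There is also a quantitative form. Call a triple $(V,f,t)$ *admissible* if $V\ge1$ is finite a.e., $f\ge0$, $t(u)\to\infty$ as $u\uparrow x_+$, and

$$PV+f\le V+b\mathbf 1_C \tag{3.3}$$

for some small set $C$ and some $b<\infty$.

THEOREM 3.2. *Let $\delta$ be the supremum, over admissible triples, of*

$$\liminf_{u\uparrow x_+}\frac1{t(u)}\,\mathrm E\big[f(X_0)\mathbf 1\{V(X_0)\le t(u)\}\bigm|Y_0>u\big].$$

*Then $\delta\le\underline\theta\le42\,\delta$.*

The constant 42 has not been optimized. The lower bounds on $\underline\theta$ come from the next lemma, a finite-horizon relative of the drift bound for Poisson's equation (Glynn and Meyn, 1996). By (M1), we may always enlarge $C$ so that $\pi(C)>0$.

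LEMMA 3.3. *Let $V\ge1$, finite a.e., and $f\ge0$ satisfy* (3.3), *where $\pi(C)>0$ and $P^m(x,\cdot)\ge\varepsilon\nu$ on $C$. For every measurable $A$, every $t>0$ and every $n\ge1$,*

$$\Pr[T_A\le n]\ge\frac{ny}{1+ny/(\varepsilon\pi(C))},\qquad\text{where}\quad y=\frac{\pi(f\mathbf 1_A\mathbf 1\{V\le t\})}{t+bm/\varepsilon}.$$

*Proof.* We work on the absorbing set $\{V<\infty\}$. Replace $f$ by $f\mathbf 1_A\mathbf 1\{V\le t\}$, which is at most $t+b$ and still satisfies (3.3). Put

$$W=\sum_{i<n}P^if,\qquad \Delta=\sup_C(W-V)^+<\infty .$$

Applying (M3) with $T=\sigma_C\wedge n$ gives, for every $x$,

$$W(x)\le\mathrm E_x\sum_{i<T}f(X_i)+\mathrm E_x[W(X_T);T<n]\le V(x)+\Delta .$$

Next, $W\le\sum_{i<m}P^if+P^mW$, while (M3) with $T=m$ gives $\sum_{i<m}P^if\le V-P^mV+mb$. For $x\in C$ it follows that

$$W(x)-V(x)\le mb+P^m(W-V)(x)\le mb+\varepsilon\nu(W)+(1-\varepsilon)\Delta .$$

Hence $\Delta\le mb/\varepsilon+\nu(W)$. Since $\pi=\pi P^m\ge\varepsilon\pi(C)\nu$, we obtain

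$$W\le t+\frac{mb}\varepsilon+\frac{n\pi(f)}{\varepsilon\pi(C)}\qquad\text{on }\{f>0\}.$$

The strong Markov property at the first $i\ge1$ with $f(X_i)>0$ now yields

$$n\pi(f)=\mathrm E\sum_{i=1}^nf(X_i)\le\Pr[T_A\le n]\left(t+\frac{mb}\varepsilon+\frac{n\pi(f)}{\varepsilon\pi(C)}\right),$$

which is the assertion. □

For the converse, each $h_u$ is a natural drift function for its own level, but we need one function that serves all levels. We superpose the $h_u$, a classical device of potential theory. An energy estimate then shows that the higher levels do not overwhelm the lower ones.

*Proof of Theorem 3.2.* Apply Lemma 3.3 with $A=A_u$ and $t=t(u)$. If $y\ge c\bar F(u)$ for all large $u$, then

$$\liminf_{u\uparrow x_+}\theta(\tau,u)\ge\frac c{1+c\tau/(\varepsilon\pi(C))},\qquad\text{and hence}\qquad\underline\theta\ge c. \tag{3.4}$$

Because $t(u)\to\infty$, this proves $\delta\le\underline\theta$.

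For the other inequality we may assume $\underline\theta>0$. By (M1), we may restrict the chain to a full absorbing set on which $g<x_+$, putting $V=\infty$ and $f=0$ elsewhere.

The function $f_0=\bar F(g)^{-1/4}$ is at least one and is integrable. Let $C$ be the small set that (M4) provides for $f_0$. Then $f_0$ is bounded on $C$, so $C\subset\{g\le w\}$ for some $w\in[x_0,x_+)$. Define $h_u$, $e_u$ and $\kappa$ from this $C$, and set $U=\kappa^{-1/4}$. By Lemma 2.1, $U\ge1$ is continuous and increases to infinity, and $U\le c_0\bar F^{-1/4}$ on $[w,x_+)$ for some constant $c_0$. Put

$$V_u=\int_u^{x_+}h_s\,dU(s),\qquad f_u=\int_u^{x_+}e_s\,dU(s),$$

and take

$$V=U(w)+V_w,\qquad f=f_w,\qquad t(u)=7U(u).$$

We first check admissibility. By (2.5), $PV+f=V$ outside $C$. For $x\in C$ we have $f(x)=0$ and

$$PV(x)=U(w)+\int_w^{x_+}\Pr\nolimits_x[T_{A_s}<T_C]\,dU(s)\le U(w)+c_0\,\mathrm E_x\sum_{n<T_C}f_0(X_n).$$

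The right-hand side is bounded on $C$, so (3.3) holds. The set $\{V<\infty\}$ is then absorbing and contains $C$, so it has full measure.

Now fix $u\ge w$. Since $\pi(e_s)=U(s)^{-4}$,

$$\pi(f_u)=\int_u^{x_+}U^{-4}\,dU=\tfrac13U(u)^{-3}. \tag{3.5}$$

For $u<u'<x_+$, the function $H=\int_u^{u'}h_s\,dU(s)$ is bounded and vanishes on $C$. By (2.5), Minkowski's inequality and $\mathcal E(h_s)=U(s)^{-4}$,

$$\pi\left(H\int_u^{u'}e_s\,dU(s)\right)=\mathcal E(H)\le\left(\int_u^{u'}U^{-2}\,dU\right)^2\le U(u)^{-2}.$$

Letting $u'\uparrow x_+$ gives $\pi(V_uf_u)\le U(u)^{-2}$. Therefore

$$\pi\big(f_u\mathbf 1\{V_u>6U(u)\}\big)\le\tfrac16U(u)^{-3}. \tag{3.6}$$

We have $V\le U(u)+V_u$ and $f_u\le f\mathbf 1_{A_u}$. Subtracting (3.6) from (3.5) thus gives

$$\pi\big(f\mathbf 1_{A_u}\mathbf 1\{V\le t(u)\}\big)\ge\tfrac16U(u)^{-3}=\frac{t(u)\kappa(u)}{42}. \tag{3.7}$$

Divide by $t(u)\bar F(u)$ and use Lemma 2.1. □

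*Proof of Theorem 3.1.* Assume (3.1) and (3.2), and let $p>0$ be smaller than the limit inferior in (3.2). Apply Lemma 3.3 with $f=(1-\lambda)V\mathbf 1_D$, $A=A_u$ and $t=Kv(u)$. For large $u$ we have $t\ge1$, because $V\ge1$ and the event in (3.2) is non-empty. Hence

$$y\ge\frac{(1-\lambda)p}{K(1+bm/\varepsilon)}\,\bar F(u),$$

and (3.4) gives $\underline\theta>0$.

Conversely, let $\underline\theta>0$, take the triple constructed above, and put $\beta=\underline\theta/100$. Since $f\le V$, the variable $f(X_0)\mathbf 1\{V(X_0)\le t(u)\}/t(u)$ lies in $[0,1]$. By (3.7), its mean given $Y_0>u$ exceeds $2\beta$ for large $u$. It is therefore at least $\beta$ with conditional probability at least $\beta$. On that event,

$$f(X_0)\ge\beta V(X_0)\qquad\text{and}\qquad\beta t(u)\le V(X_0)\le t(u).$$

So (3.1) and (3.2) hold with $D=\{f\ge\beta V\}$, $\lambda=1-\beta$, $v=\beta t$ and $K=1/\beta$. □

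Theorem 4.1 of Roberts *et al.* (2006) is the case in which $D$ is the whole space. Indeed, monotonicity of $V$, condition (1.1) and Markov's inequality give $V(u)\le V(X_0)\le KV(u)$ with conditional probability at least $1/2$, for a suitable $K$. By (M5), a function comparable to $V$ satisfies (2.3). The sufficiency proof uses only that $F$ has no atom at $x_+$, so their theorem is recovered in full.

Example 5.2 applies the criterion to a Metropolis chain that is not geometrically ergodic.

## 4 Stochastically monotone Markov chains

In this section the state space is $I=[0,\infty)$ or $I=\mathbb R$, and $x_+=\infty$. We assume that the chain is *stochastically monotone*, that is, $P(x,(u,\infty))$ is non-decreasing in $x$ for each $u$. Copies with different starting points can then be coupled so as to stay ordered.

Define the *drift rate* $\gamma$ as the supremum of $1-\lambda$ over those $\lambda\in(0,1]$ for which

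$$PV\le\lambda V+b\mathbf 1_{(-\infty,w]} \tag{4.1}$$

holds with some non-decreasing $V:I\to[1,\infty)$ and finite $b,w$. Lund and Tweedie (1996) describe how such inequalities govern the convergence rate of a monotone chain.

THEOREM 4.1. *For a stochastically monotone chain as above,*

$$\tfrac14\underline\theta\le\gamma\le\overline\theta .$$

*If $1-\underline\theta/4<\lambda<1$, then* (4.1) *holds with a non-decreasing $V$ that lies within constant factors of $\bar F^{-1/2}$. If the extremal index exists, then $\gamma\le\theta\le4\gamma$, and neither constant can be improved.*

The inequality $\gamma\le\overline\theta$ is the elementary half, and the substance lies in $\underline\theta\le4\gamma$. For birth-and-death chains, the corresponding comparison between capacities and the spectral gap is a weighted Hardy inequality (Muckenhoupt, 1972; Miclo, 1999). The square-root test function comes from that theory. Those chains are reversible and have an explicit Green function, whereas ours may be non-reversible and jump arbitrarily far in both directions. The next lemma shows that the birth-and-death formula survives as an upper bound on increasing functions.

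Fix $w\ge x_0$ with $F(w)>0$, and take $C=I\cap(-\infty,w]$ in (2.6). Put

$$Gf(x)=\mathrm E_x\sum_{n<\sigma_C}f(X_n).$$

If $f\ge0$ is non-decreasing, then so is $Gf$, by the ordered coupling.

LEMMA 4.2. *If $f\ge0$ is non-decreasing and $\pi(f)<\infty$, then*

$$Gf(x)\le\int_{(w,\infty)}\frac{f(y)}{\kappa(x\wedge y)}\,\pi(dy),\qquad x>w .$$

*Proof.* For $u\ge w$, let

$$\mu_u(B)=\Pr[X_0\in C,\ T_{A_u}<T_C,\ X_{T_{A_u}}\in B].$$

This measure lives on $(u,\infty)$ and has mass $\kappa(u)$. By (M2) and the strong Markov property, every $k\ge0$ satisfies

$$\mu_u(Gk)\le\pi(k),\quad\text{with equality if }k=0\text{ on }(-\infty,u]. \tag{4.2}$$

Put $\Gamma(u)=\mu_u(Gf)/\kappa(u)$. Monotonicity gives $Gf(u)\le\Gamma(u)<\infty$. The same argument with $f=1$ shows that $\sigma_C$ is finite from every starting point. We shall prove that

$$\Gamma(u')-\Gamma(u)\le\left(\frac1{\kappa(u')}-\frac1{\kappa(u)}\right)\pi(f\mathbf 1_{A_u}),\qquad w\le u<u'. \tag{4.3}$$

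Let $k=G(f\mathbf 1_{(-\infty,u]})$, and define

$$\psi(x)=\sup_{y\le x}k(y),\qquad S=\psi(u)\le Gf(u).$$

A chain started above $u$ contributes nothing to $k$ before it enters $(-\infty,u]$. Hence $k\le S$ everywhere. So $\psi$ is non-decreasing, vanishes on $C$, and equals $S$ on $[u,\infty)$. For $w<y\le x$, stochastic monotonicity gives

$$k(y)\le f(y)+P\psi(y)\le f(x)+P\psi(x).$$

Thus $\psi\le f+P\psi$ outside $C$. Since $\psi$ is bounded, optional stopping at $T=\sigma_C\wedge\sigma_{A_{u'}}$ gives

$$S\le\mathrm E_z\sum_{n<T}f(X_n)+Sh_{u'}(z),\qquad z>u .$$

Integrating against $\mu_u$ and using the strong Markov property, we get

$$S\{\kappa(u)-\kappa(u')\}\le\kappa(u)\Gamma(u)-\kappa(u')\Gamma(u').$$

This rearranges to

$$\kappa(u)\{\Gamma(u')-\Gamma(u)\}\le\{\kappa(u)-\kappa(u')\}\{\Gamma(u')-S\}.$$

On the other hand, $Gf\le S+G(f\mathbf 1_{A_u})$, so (4.2) gives $\Gamma(u')-S\le\pi(f\mathbf 1_{A_u})/\kappa(u')$. This proves (4.3).

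By (4.2), $\Gamma(w)=\pi(f\mathbf 1_{A_w})/\kappa(w)$. Summing (4.3) over a partition of $[w,x]$ therefore yields

$$Gf(x)\le\Gamma(x)\le\int_{(w,\infty)}\frac{f(y)}{\kappa(y^*)}\,\pi(dy),$$

where $y^*$ is the smallest partition point not below $x\wedge y$. Let the mesh tend to zero and use the continuity of $\kappa$. □

*Proof of Theorem 4.1.* Let $0<c<\underline\theta$. By Lemma 2.1, $\kappa(u)\ge c\bar F(u)$ for large $u$. By (2.6), raising $w$ can only increase $\kappa(u)$, so we may assume that this bound holds for all $u\ge w$. Lemma 4.2 with $f=\bar F^{-1/2}$ gives, for $x>w$,

$$f(x)\le Gf(x)\le\frac1c\left(\int_{(w,x]}\bar F^{-3/2}\,dF+\frac1{\bar F(x)}\int_{(x,\infty)}\bar F^{-1/2}\,dF\right)\le\frac4cf(x).$$

The function $V=\max(1,Gf)$ is thus non-decreasing and comparable to $\bar F^{-1/2}$. Outside $C$,

$$PV\le1+PGf=1+V-f\le1+(1-c/4)V .$$

Now $V(x)\to\infty$ as $x\to\infty$, and $PV$ is non-decreasing and finite. So (4.1) holds for every $\lambda>1-c/4$ after enlarging $w$. This proves $\gamma\ge\underline\theta/4$, together with the statement about $V$.

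For the upper bound, let $V$ satisfy (4.1) with $\lambda<1$. Enlarge $w$ if necessary, so that $w\ge x_0$ and $F(w)>0$. By (M3), $\pi(V)<\infty$ and $(1-\lambda)GV\le V$.

Suppose that $\kappa\le c\bar F$ on $[u,\infty)$. Then $\mu_u(s,\infty)\le\kappa(s)\le c\bar F(s)$ for all $s\ge u$. Since $V$ is non-decreasing, (4.2) gives

$$(1-\lambda)\pi(V\mathbf 1_{A_u})\le\mu_u(V)\le c\,\pi(V\mathbf 1_{A_u}).$$

Hence $\limsup\kappa/\bar F\ge1-\lambda$.

For $x\in C$, the ordered coupling gives $\Pr_x[M_n>u]\le\Pr[M_n>u\mid X_0>w]\le n\bar F(u)/\bar F(w)$. By (2.1), (2.6) and the strong Markov property at $T_C$,

$$\Pr[M_n>u]\ge n\Pr[X_0>u,\ M_n\le u]\ge n\kappa(u)\left(1-\frac{n\bar F(u)}{\bar F(w)}\right).$$

Therefore $\overline\theta\ge\limsup\kappa/\bar F\ge1-\lambda$. Sharpness is shown in Example 4.4. □

We can now return to the questions of Roberts *et al.* (2006).

COROLLARY 4.3. *Suppose in addition that bounded subsets of $I$ are small.*

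*(a) Let $I=[0,\infty)$. If $\underline\theta>0$, the chain is geometrically ergodic, and if it is geometrically ergodic, then $\overline\theta>0$. In particular, an existing extremal index is zero exactly when geometric ergodicity fails.*

*(b) Let $I=[0,\infty)$, or let $I=\mathbb R$ and the chain be geometrically ergodic. Then $\underline\theta>0$ if and only if some $V$ satisfying* (2.4) *is non-decreasing near infinity and obeys* (1.1).

*Proof.* (a) On $[0,\infty)$, (4.1) with $\lambda<1$ is a case of (2.3). By Theorem 4.1, it remains to show that geometric ergodicity implies $\gamma>0$.

By (M5), there are $r>1$ and $x_1>w$ such that $W(x)=\mathrm E_xr^{\sigma_C}$ is finite at $x_1$. The function $W$ is non-decreasing. It satisfies $PW=W/r$ outside $C$, and $PW\le PW(x_1)<\infty$ on $C$. By (M1), $W$ is finite a.e., and hence everywhere by monotonicity. So $\gamma\ge1-1/r$.

(b) Sufficiency was shown in section 3. Let $\underline\theta>0$, and let $V$ be the function from Theorem 4.1. It satisfies (1.1), because

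$$\mathrm E[\bar F(X_0)^{-1/2}\mid X_0>u]=2\bar F(u)^{-1/2},\qquad u\ge x_0.$$

This settles the case $I=[0,\infty)$.

For $I=\mathbb R$, the mirror image of the argument in (a) gives an a.e. finite function $W\ge1$, equal to $1$ on some $[w',\infty)$, with $PW\le\lambda W+b\mathbf 1_{[w',\infty)}$. We may take the same $\lambda<1$ and $b>0$ as for $V$. Put $\lambda'=(1+\lambda)/2$, $K=b/(\lambda'-\lambda)$ and $\tilde V=V+KW$. Then

$$P\tilde V\le\lambda\tilde V+b+Kb\mathbf 1_{[w',\infty)} .$$

The right-hand side is at most $\lambda'\tilde V$ for $x<w'$ and for all large $x$. Hence $\tilde V$ satisfies (2.3) with a bounded set $C$. Near infinity it equals $V+K$, so it has the required properties. □

EXAMPLE 4.4. Consider the waiting times $X_{n+1}=(X_n+Z_{n+1})^+$ of the M/M/1 queue with service rate $1$ and arrival rate $r<1$. With $\eta=1-r$,

$$\pi(\{0\})=1-r,\qquad\bar F(u)=re^{-\eta u},\qquad\mathrm Ee^{\beta Z}=\frac r{(1-\beta)(r+\beta)} .$$

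Let $\Sigma_n=Z_1+\dots+Z_n$, and let $p$ be the probability that an excursion from $0$ exceeds $u$. The overshoots are exponential, so optional stopping of the martingale $e^{\eta\Sigma_n}$ gives $1=pe^{\eta u}/r+(1-p)r$. With $C=\{0\}$ we have $\kappa(u)=(1-r)p$, and we recover the known value $\theta=(1-r)^2$.

Put $\rho=\mathrm Ee^{\eta Z/2}=4r/(1+r)^2$. The function $V(x)=e^{\eta x/2}$ satisfies $PV\le\rho V+1$, so $\gamma\ge1-\rho$. Conversely, if $V$ satisfies (4.1) and $x>w$, then

$$\lambda^nV(x)\ge\Pr[\Sigma_1,\dots,\Sigma_n\ge0]\ge\frac1n\Pr[0\le\Sigma_n\le\sqrt n]\ge\frac{\rho^ne^{-\eta\sqrt n/2}}n\Pr\nolimits^*[0\le\Sigma_n\le\sqrt n].$$

The middle inequality holds because a sequence with non-negative sum has a cyclic shift with non-negative partial sums. In the last term, the law of the increments is tilted by $e^{\eta z/2}/\rho$, which makes it a symmetric Laplace law. By the central limit theorem, the last probability stays bounded away from zero, so $\lambda\ge\rho$.

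Thus $\gamma=(1-r)^2/(1+r)^2$, and the ratio $\theta/\gamma=(1+r)^2$ takes every value in $(1,4)$.

EXAMPLE 4.5. Without stochastic monotonicity, the condition of Roberts *et al.* is not necessary. Let $\xi$ have a continuous law on $\bigcup_{k\ge1}[2k,2k+1)$ that charges each of these intervals, with $\Pr[\xi>u]\sim1/u$. Put $L=\lceil\log\xi\rceil$. Concatenate independent cycles

$$0,\quad\xi,\quad-1-1/\xi,\quad\dots,\quad-L-1/\xi,\quad\xi+1 .$$

Each non-zero state determines its successor, so this defines a Markov chain with atom $\{0\}$. The cycle length is aperiodic and has an exponential moment, so the chain is geometrically ergodic. Also

$$\frac{\kappa(u)}{\bar F(u)}=\frac{\Pr[\xi+1>u]}{\Pr[\xi>u]+\Pr[\xi+1>u]}\to\frac12,$$

so $\theta=1/2$.

Suppose that some $V$, non-decreasing near infinity, satisfied (2.4) and (1.1). Using $\mathbf 1_{A_u}\le V\mathbf 1_{A_u}/V(u)$, we would have, for large $u$,

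$$\Pr[X_i>u\mid X_0>u]\le\{R\rho^i+\bar F(u)\}\,\mathrm E[V(X_0)/V(u)\mid X_0>u].$$

The sum of these probabilities over $\log u\le i\le\sqrt u$ would then tend to zero. But asymptotically half of the exceedances are first peaks $\xi$, and each is followed by another exceedance $L+1$ steps later. The sum is therefore at least $1/2-o(1)$, a contradiction.

## 5 Geometrically ergodic Metropolis chains

Metropolis chains need not be stochastically monotone, and they have a second way of mixing slowly: they can stick at narrow peaks of the target. Roberts and Tweedie (1996) showed that geometric ergodicity requires an acceptance probability essentially bounded away from zero. The classical sufficient conditions (Mengersen and Tweedie, 1996; Jarner and Hansen, 2000) restrict the shape of the tails. We show that in one dimension, sticking and a vanishing lower extremal index are the only obstructions, whatever the target.

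THEOREM 5.1. *Let $q$ be bounded and, for some $0<\ell\le\infty$, positive for $|z|<\ell$ and zero for $|z|>\ell$. Let $\pi$ be any density on $\mathbb R$ for which the random walk Metropolis chain is φ-irreducible and aperiodic. The chain is geometrically ergodic if and only if*

*(i) the $\pi$-essential infimum of $a(x)$ is positive, and*

*(ii) both $\{X_n\}$ and $\{-X_n\}$ have positive lower extremal index.*

The idea is that (i) and (ii) together provide, from almost every remote point, a substantial set of acceptable moves towards the centre. We chain these moves together, in the manner of the path method of Diaconis and Stroock (1991).

*Proof.* If a reversible chain is geometrically ergodic, then $P$ has norm $\rho<1$ on the mean-zero functions in $L^2(\pi)$ (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). Necessity follows from this by standard arguments. If $\pi(A)\le1/2$, then

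$$\pi(a\mathbf 1_A)\ge\mathcal E(\mathbf 1_A)\ge(1-\rho)\pi(A)/2,$$

which gives (i). The number of exceedances of $u$ in $n$ steps has variance at most $n\bar F(u)(1+\rho)/(1-\rho)$. The second moment inequality then gives $\underline\theta\ge(1-\rho)/(1+\rho)$ for either tail.

Now assume (i) and (ii). Write $q^*=\sup q$, and let $|\cdot|$ denote Lebesgue measure. By (2.2), there are $c\in(0,1)$ and $w$ such that $a\ge c$ holds $\pi$-a.e. and

$$\Pr[X_0>u\ge X_1]\ge c\bar F(u),\qquad u\ge w, \tag{5.1}$$

together with the corresponding bound for $\{-X_n\}$. For a bounded tail, (5.1) is trivial once $w$ is beyond the end-point. Choose $0<m<\ell$ with $\Pr[|Z|>m]\le c/4$, and enlarge $w$ so that $w\ge m$. The left side of (5.1) is at most $\bar F(u)-\bar F(u+m)+c\bar F(u)/4$. Hence

$$\bar F(u+m)\le(1-c/2)\bar F(u),\qquad u\ge w. \tag{5.2}$$

*Step 1: moves towards the centre.* Put

$$K=\max(1,4q^*/c),\qquad\varepsilon=\frac c{4K\max(1,m)},\qquad H(x)=\max\{\pi(x),\bar F(x)\}.$$

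For $x$ in $J=\{x>w:\pi(x)>0,\ a(x)\ge c\}$, let

$$B_x=\{y\in[x-m,x):\pi(y)\ge\varepsilon H(x)\}.$$

We claim that $|B_x|\ge c/(4q^*)$.

If $\pi(x)\le K\bar F(x)$, use (5.1) with $u=x$. Splitting the range of $y$ into $y<x-m$, $y\in B_x$ and the rest gives

$$c\bar F(x)\le\iint_{y<x<z}q(z-y)\min\{\pi(y),\pi(z)\}\,dy\,dz\le\left(\frac c4+q^*|B_x|\right)\bar F(x)+m\varepsilon H(x).$$

The last term is at most $c\bar F(x)/4$, and the claim follows.

If $\pi(x)>K\bar F(x)$, then $H(x)=\pi(x)$. The same splitting, with the additional range $y>x$, gives

$$c\pi(x)\le\int q(y-x)\min\{\pi(x),\pi(y)\}\,dy\le\left(\frac c4+q^*|B_x|\right)\pi(x)+\varepsilon\pi(x)+q^*\bar F(x).$$

Each of the last two terms is at most $c\pi(x)/4$, and the claim follows again.

Put $\eta=c/(8q^*)$. Since $q>0$ on $(0,m]$, there is $d>0$ such that $|\{z\in(0,m]:z<d\text{ or }q(z)<d\}|\le\eta$. The set

$$B_x'=\{y\in B_x:x-y\ge d,\ q(x-y)\ge d\}$$

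then has measure at least $\eta$. Let $L(x,\cdot)$ be the uniform law on $B'_x$. Since $\alpha(x,y)\ge\varepsilon$ there,

$$L(x,\cdot)\le(\eta d\varepsilon)^{-1}P(x,\cdot),\qquad x\in J. \tag{5.3}$$

*Step 2: an inequality for the tails.* Run a chain $\{\xi_n\}$ with kernel $L$ and initial measure $\pi$ restricted to $J$, until the first time $N$ with $\xi_N\le w$. Before time $N$ it stays in $J$ almost surely, because $L(x,\cdot)\ll\pi$. Each step moves left by between $d$ and $m$. So $N$ is finite and $\xi_N\in[-w,w]$.

Let $\nu_n$ be the distribution of $\xi_n$ on $\{N\ge n\}$. The density of $\nu_{n+1}$ at $y$ is at most $\nu_n(J_y)/\eta$, where $J_y=\{x\in J:y\in B_x'\}$. If $J_y$ is non-empty, its infimum $x_y\ge w$ satisfies $\bar F(x_y)\le\pi(y)/\varepsilon$, by the definition of $B_x$ and the continuity of $F$. Hence (5.2) gives

$$\nu_n(J_y)\le\bar F(x_y+nd)\le(1-c/2)^{\lfloor nd/m\rfloor}\,\pi(y)/\varepsilon .$$

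Thus $\nu_n\le c_n\pi$, where the constants $c_n$ decay geometrically.

For $f\in L^2(\pi)$,

$$|f(\xi_0)|\le\sum_{n\ge0}|f(\xi_n)-f(\xi_{n+1})|\,\mathbf 1\{N>n\}+\sum_{n\ge1}|f(\xi_n)|\,\mathbf 1\{N=n\}.$$

By (5.3), the $n$th term of the first sum has squared $L^2$ norm at most $2c_n\mathcal E(f)/(\eta d\varepsilon)$. The $n$th term of the second sum has squared norm at most $c_n\pi(f^2\mathbf 1_{[-w,w]})$. Minkowski's inequality, and the same argument for the left tail, give a constant $K_1$ such that

$$\pi(f^2)\le K_1\big\{\mathcal E(f)+\pi(f^2\mathbf 1_{[-w,w]})\big\}. \tag{5.4}$$

*Step 3: a drift function.* By (M1), there is a small set $C$ with $\pi(C)>0$, on which the density $\pi$ is bounded away from zero, and such that

$$\big|\{y:|y|\le w+m,\ \pi(y)>0\}\setminus C\big|\le c/(4q^*).$$

Then $P(x,C)\ge c/2$ for $\pi$-a.e. $x\in[-w,w]$. If $f$ vanishes on $C$, it follows that

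$$2\mathcal E(f)\ge\mathrm E[f(X_0)^2;X_1\in C]\ge\frac c2\,\pi(f^2\mathbf 1_{[-w,w]}).$$

By (5.4), there is $K_2>1$ such that $\pi(f^2)\le K_2\mathcal E(f)$ for all such $f$.

The operator $Qf=\mathbf 1_{C^c}P(\mathbf 1_{C^c}f)$ is self-adjoint on $L^2(\pi)$, and

$$|\pi(fQf)|\le\pi(|f|\,Q|f|)\le(1-1/K_2)\pi(f^2).$$

Its norm is therefore at most $1-1/K_2$, and $\Pr[\sigma_C>n]\le(1-1/K_2)^n$. So $V(x)=\mathrm E_xr^{\sigma_C}$ is $\pi$-integrable for some $r>1$. Outside $C$ we have $PV=V/r$. For $x\in C$,

$$PV(x)\le1+\frac{q^*}{\pi(x)}\int V(y)\pi(y)\,dy,$$

which is bounded on $C$. Hence (2.3) holds. □

EXAMPLE 5.2. Let $q$ be uniform on $(-1,1)$. Let $\pi(x)$ be proportional to $s(x)e^{-|x|}$, where $s=k$ on the spike $J_k=[3k,3k+k^{-2}]$ for each $k\ge3$, and $s=1$ elsewhere. The chain is φ-irreducible and aperiodic, and bounded sets are small, since $\pi$ is bounded above and away from zero on them (Roberts and Tweedie, 1996, Theorem 2.2). On $J_k$ we have $a(x)=O(1/k)$, so the chain is not geometrically ergodic.

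Take $V(x)=e^{|x|/2}$, and let $D$ be the complement of the spikes. As $|x|\to\infty$ within $D$,

$$\frac{PV(x)}{V(x)}-1\to-\frac12\int_0^1(1-e^{-z/2})^2\,dz<0 .$$

For $x\in J_k$ and $|z|<1$, we have $\alpha(x,x+z)=e^{-z}/k$ outside a set of $z$ of measure $k^{-2}$. Therefore

$$\frac{PV(x)}{V(x)}-1=\frac1k\int_0^1\{\cosh(z/2)-\cosh z\}\,dz+O(k^{-2}),$$

which is negative for large $k$. So (3.1) holds with a bounded interval $C$.

The spikes carry a vanishing share of the tail, so (3.2) holds in both tails with $v(u)=e^{u/2}$ and $K=e^{1/2}$. By Theorem 3.1, both lower extremal indices are positive. Thus Theorem 3.1 covers Metropolis chains that have no geometric drift function, and condition (i) cannot be dropped from Theorem 5.1.
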